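# Full execution-time opacity in one-clock parametric timed automata with rigid delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A timed system is fully execution-time opaque if the duration of a run never reveals whether a private location was visited. For parametric timed automata (PTAs) with one clock and integer parameters, André, Arcile and Lefaucheux proved that the existence of an opaque valuation is decidable with one parameter and undecidable with many. A parameter can say how long a step lasts, or by how much that duration may vary. We ask which of these roles causes undecidability. Call a one-clock PTA *rigid* if every edge that resets the clock or ends the run has a firing window whose width is bounded by a constant or is infinite. We prove that the problem is decidable for rigid PTAs with arbitrarily many integer parameters, and undecidable as soon as one edge breaks the condition. The same boundary holds for opacity under all integer valuations. The proof rests on a compactness theorem, which also decides whether two semi-linear subsets of $\mathbb N$ with parametric bases and periods coincide for some valuation.

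## 1 Introduction

The time a program takes to answer can reveal which branch it followed. For timed automata (TAs) [AD94], the absence of such leaks is undecidable when the attacker observes timed actions [Cas09]. *Execution-time opacity* (ET-opacity) [ALMS22] gives the attacker only the total duration of a run. A TA is *fully* ET-opaque if the runs that visit a private location and the runs that avoid it have the same set of durations. It is *weakly* ET-opaque if the first set is included in the second [ALLMS23].

In parametric timed automata (PTAs) [AHV93], some timing constants are unknown. The emptiness problems FOE and WOE ask whether the set of valuations giving full, respectively weak, ET-opacity is empty. André, Arcile and Lefaucheux [AAL24] studied FOE for one clock and integer parameters. They proved it decidable for one parameter and undecidable for sufficiently many.

Their undecidability proof uses guards $b\le x\le c$, where both $b$ and the width $c-b$ may depend on the parameters. These are different kinds of unknown. A designer who pads a program with `sleep(p)` instructions chooses the length of each delay, while its jitter is a constant of the platform. This suggests a question: *is opacity still undecidable when the parameters place the firing windows but cannot stretch them?*

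Such systems still have non-linear behavior. Two loops of exact durations $p$ and $p+1$ produce every integer from $p(p-1)$ onward, but not $p(p-1)-1$. Moreover, opacity quantifies universally over durations, so the decidability of existential Presburger arithmetic with divisibility does not apply directly.

### 1.1 Contributions

We call an edge *elastic* if it resets the clock or ends the run, and its firing window has an upper bound but no syntactic constant bound on its width (Definition 2). A PTA is *rigid* if it has no elastic edge. All results concern one-clock PTAs over dense time, with arbitrarily many parameters. Parameters are integer-valued except in item 4.

1. **FOE is decidable for rigid PTAs** (Theorem 3). WOE is decidable even if only the public part is rigid.
2. **FOE and WOE are undecidable with a single elastic edge** (Theorem 4).
3. **Opacity under all valuations has the same boundary.** It is decidable for rigid PTAs and undecidable with one elastic edge (Theorem 5).
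4. If every resetting or final edge tests an equality, **FOE and WOE are also decidable for rational and for real parameters** (Corollary 2).

The first result comes from a compactness property. If a rigid PTA leaks under every valuation, then there is one bound $N$ such that, under every valuation, some run with at most $N$ edges leaks. To prove this, we combine valuations that hide longer and longer runs into one non-standard valuation. We then map it to an ordinary valuation while preserving infinitely many memberships in numerical semigroups (Theorem 1). This argument gives no complexity upper bound.

### 1.2 Related works

The closest works are [AAL24] and [Lef23]. The latter shows that equality, for some valuation, of linear parametric semi-linear (LpSl) sets is undecidable in general and decidable for one parameter. The bases and periods of LpSl sets range over parametric *intervals*. Our Corollary 1 shows that, for subsets of $\mathbb N$, these intervals are needed for undecidability. To our knowledge, no published result decides FOE for a class with arbitrarily many unbounded parameters.

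Our encoding of execution times adapts the decomposition at resets of [AAL24], the finite abstraction of one-clock PTAs of [ALM20], and the doubling of constants of [ALM23]. Without parameters, full and weak ET-opacity of TAs are coNEXPTIME-complete [DL26]. With two clocks and two parameters, reachability is undecidable even when all guards are equalities [TW26].

Existential Presburger arithmetic with divisibility (EPAD) is decidable by Bel'tyukov [Bel80] and Lipshitz [Lip78]. Our Lemma 2 is a version of Lipshitz's local-to-global construction, which was refined in [LOW15, DHMP24]. A model-theoretic treatment of divisibility appears in [DW03]. The local-to-global construction solves finite systems of divisibilities. We interleave it with Dickson's lemma so that it solves the infinite systems arising from inclusions. Our undecidability proofs use J. Robinson's idea of obtaining multiplication from $\operatorname{lcm}(s,s+1)$ [Rob49].

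Section 2 gives the preliminaries. Section 3 defines rigid PTAs and encodes their execution times. Section 4 proves decidability and Section 5 undecidability. Section 6 treats opacity under all valuations, and Section 7 concludes. Every sketched proof is given in full in the appendix.

## 2 Preliminaries

Fix parameters $p_1,\dots,p_M$. A *form* is an expression $e=\sum_i\alpha_ip_i+\gamma$ with integer coefficients, and $e(v)$ is its value under a valuation $v$. Unless stated otherwise, $v\in\mathbb N^M$. For a finite set $B$, we write $\langle B\rangle$ for the set of linear combinations of $B$ with coefficients in $\mathbb N$.

### 2.1 Parametric timed automata

There is a single clock $x$. A *guard* is a conjunction of constraints $x\bowtie e$, where $e$ is a form and ${\bowtie}\in\{<,\le,=,\ge,>\}$. Actions play no role and are omitted.

**Definition 1 (one-clock PTA).** A PTA $\mathcal A$ has finitely many locations, among them three distinct ones $\ell_0$, $\ell_{priv}$ and $\ell_f$. Each location $\ell$ carries a guard $I(\ell)$, its invariant. Each of the finitely many edges has a source, a target and a guard, and may reset $x$.

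Under a valuation $v$, a state is a pair $(\ell,t)$ where $t\in\mathbb R_{\ge0}$ satisfies $I(\ell)$. Time may pass while the invariant holds. An edge may fire when its guard holds and the resulting pair is a state.

A *run* starts in $(\ell_0,0)$ and stops on its first visit to $\ell_f$. Its *duration* is the sum of its delays. It is *private* if it visits $\ell_{priv}$, and *public* otherwise. We write $D_{priv}(v)$ and $D_{pub}(v)$ for the corresponding sets of durations.

### 2.2 Execution-time opacity problems

A run *leaks* under $v$ if its duration is not in $D_{priv}(v)\cap D_{pub}(v)$. The valuation $v$ is *fully opaque* if no run leaks, and *weakly opaque* if no private run leaks.

> **Full (weak) ET-opacity emptiness, FOE (WOE).**
> Input: a PTA $\mathcal A$.
> Problem: is the set of fully (weakly) opaque valuations empty?

> **Full (weak) ET-opacity universality, FOU (WOU).**
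> Input: a PTA $\mathcal A$.
> Problem: is every valuation fully (weakly) opaque?

### 2.3 Arithmetic

We use the following known results.

- EPAD, the existential theory of $(\mathbb Z,0,1,+,\le,\mid)$, is decidable [Bel80, Lip78] and NEXPTIME-hard [BCP26]. Here $0\mid y$ means $y=0$.
- Solvability of polynomial equations over $\mathbb N$ is undecidable [Mat70].
- The Parikh image of a regular language is effectively semi-linear [Par66].
- A Presburger-definable subset of $\mathbb N^m$ is effectively a finite union of linear sets, each with linearly independent periods [GS64, GS66].
- If $B$ is a non-empty finite set of positive integers, then $\langle B\rangle$ contains all large enough multiples of $\gcd B$. For $s\ge2$, the largest integer outside $\langle s,s+1\rangle$ is $s(s+1)-2s-1$ (Sylvester).
- Every subset of $\mathbb N^n$ has finitely many minimal elements (Dickson).
- If no non-trivial $\mathbb N$-combination of finitely many rational vectors is zero, then some rational linear form is positive on all of them (Gordan).

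## 3 Rigid PTAs and their execution times

### 3.1 Rigid and elastic edges

An edge is *closing* if it resets $x$ or enters $\ell_f$. Its *window* is the conjunction of $x\ge0$, its guard, the invariant of its source and, if it does not reset $x$, the invariant of its target. An equality counts as both a lower and an upper bound.

**Definition 2.** A closing edge is *rigid* if its window has no upper bound, or has a lower bound $e$ and an upper bound $e'$ such that $e'-e$ is a constant. The bounds may be strict. Every other closing edge is *elastic*. A PTA is

- *rigid* if it has no elastic edge;
- *publicly rigid* if no elastic edge lies on a path from $\ell_0$ to $\ell_f$ that avoids $\ell_{priv}$;
- *punctual* if the window of every closing edge contains an equality.

Thus $x=2p-q$, $\ p<x\le p+3$ and $x\ge p$ are rigid windows, while $x\le p$ is elastic. Edges that are not closing are unrestricted. Punctual PTAs are rigid.

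We will build examples from two components.

- The *branch* for $c+\langle B\rangle$ starts with a resetting edge guarded by $x=c$. This edge enters a fresh location that has a resetting loop guarded by $x=b$ for each $b\in B$, and an edge guarded by $x=0$ to $\ell_f$.
- A *hub PTA* has edges $\ell_0\to\ell_h$ and $\ell_0\to\ell_{priv}\to\ell_h$, all guarded by $x=0$. Its *shared* branches leave $\ell_h$ and its *secret* branches leave $\ell_{priv}$.

In a hub PTA, full and weak opacity both say that every secret duration is a shared duration.

**Example 1.** Take the shared branch $\langle p,p+1\rangle$ and the secret branch $r+\langle1\rangle$. This PTA is punctual, and it is opaque exactly when $r\ge p(p-1)$. If $r=Np$ and $p>N+1$, no run with at most $N$ edges leaks, yet the valuation is not opaque. So a valuation that hides all short runs need not hide all runs.

### 3.2 Encoding execution times

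A *cell* is a subset of $\mathbb N^M$ defined by finitely many inequalities $e\ge0$.

**Definition 3.** An *interval automaton* $H$ over a cell $C$ is a finite automaton whose transitions carry labels $[f,f']$. Here $f$ is a form, $f'$ is a form or $\infty$, and $0\le f\le f'$ on $C$. For a path $\pi$, let $\mathrm{lo}_\pi$ be the sum of the $f$ and $\mathrm{wd}_\pi$ the sum of the $f'-f$ along $\pi$. For $v\in C$, put
$$H(v)=\{\mathrm{lo}_\pi(v)+n \;:\; \pi\text{ accepting},\ n\in\mathbb N,\ n\le \mathrm{wd}_\pi(v)\}.$$
We call $H$ *rigid* if each $f'-f$ is a constant or $\infty$.

**Proposition 1.** *From a one-clock PTA one can compute a finite partition of $\mathbb N^M$ into cells, a number $\kappa$, and interval automata $H_{priv},H_{pub}$ over each cell $C$, such that the following hold for $v\in C$ and $\sigma\in\{priv,pub\}$.*

1. *$H_\sigma(v)=\{n\in\mathbb N: n/2\in D_\sigma(v)\}$. An inclusion between $D_{priv}(v)$ and $D_{pub}(v)$ holds iff it holds between $H_{priv}(v)$ and $H_{pub}(v)$.*
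2. *Each integer contributed by an accepting path $\pi$ of $H_\sigma$ is twice the duration of a run of kind $\sigma$ with at most $\kappa|\pi|$ edges.*
3. *If the PTA is rigid, both automata are rigid. If it is publicly rigid, $H_{pub}$ is rigid.*

**Lemma 1.** *For a rigid interval automaton $H$ over $C$, one can compute finitely many forms $c_j$ and finite sets of forms $B_j$, all non-negative on $C$, such that $H(v)=\bigcup_j \big(c_j(v)+\langle B_j(v)\rangle\big)$ for all $v\in C$.*

*Proof.* Replace a label $[f,f+\delta]$ by parallel transitions of weights $f,\dots,f+\delta$. Replace $[f,\infty]$ by a transition of weight $f$ into a fresh state, which has a loop of weight $1$ and an exit of weight $0$. Now $H(v)$ is the set of weights of accepting paths. Apply Parikh's theorem to the language of these paths. ∎

## 4 Decidability of FOE and WOE for rigid PTAs

### 4.1 From non-standard to standard integers

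Let ${}^*\mathbb Z$ be the ultrapower of the ordered ring $\mathbb Z$ by a non-principal ultrafilter on $\mathbb N$. By Łoś's theorem, a first-order formula holds of elements of ${}^*\mathbb Z$ iff it holds of representing sequences at almost all indices, in the sense of the ultrafilter. Elements of $\mathbb Z$ are called *standard*.

For a finite $B\subseteq{}^*\mathbb Z$, the set $\langle B\rangle$ still uses coefficients in $\mathbb N$. We write ${}^*\langle B\rangle$ when all non-negative coefficients in ${}^*\mathbb Z$ are allowed.

**Theorem 1.** *Let $X\subseteq{}^*\mathbb Z$ be finite with $1\in X$, and let $X_+$ be its set of positive elements. There is a homomorphism $h$ from the additive group generated by $X$ to $\mathbb Z$, with $h(1)=1$, such that:*

1. *$h(y)$ has the sign of $y$ for all $y\in X$;*
2. *for all $c\in X$, $B\subseteq X_+$ and $y\in c+\langle X_+\rangle$, if $y\in{}^*\langle B\rangle$ then $h(y)\in\langle h(B)\rangle$.*

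*Sketch of proof.* We define $h$ one order of magnitude at a time, preserving divisibilities by a local-to-global argument. Write $y\in{}^*\langle B\rangle$ as a standard combination of $B$ plus a remainder $z$, which collects the generators used a non-standard number of times. Then $z$ is a multiple of the gcd of these generators and has a higher order of magnitude than they do. It suffices to make $h(z)$ exceed a threshold that was fixed at an earlier stage. There are infinitely many $y$, but reduction of the coefficients and Dickson's lemma leave finitely many such requirements. ∎

### 4.2 Solving inclusions

Let $(H_i,H_i')$ be finitely many pairs of interval automata over a cell $C$. For $N\in\mathbb N$, let $\Phi_N(v)$ state that $v\in C$ and that
$$\mathrm{lo}_\pi(v)+n\in H'_i(v)$$
for every $i$, every accepting path $\pi$ of $H_i$ with $|\pi|\le N$, and every natural number $n\le\min(N,\mathrm{wd}_\pi(v))$.

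**Theorem 2.** *Assume that every $H_i'$ is rigid. Some $v\in C$ satisfies $H_i(v)\subseteq H'_i(v)$ for all $i$ if and only if every $\Phi_N$ is satisfiable. This condition is decidable, and a solution can be computed when one exists.*

*Sketch of proof.* Solutions of $\Phi_0,\Phi_1,\dots$ define a non-standard valuation, which Theorem 1 turns into a standard solution of the inclusions. Each $\Phi_N$ is an EPAD formula. We search in parallel for a solution and for an unsatisfiable $\Phi_N$. ∎

**Corollary 1.** *The following problems are decidable.*

1. *Given two finite unions of sets $c+\langle B\rangle\subseteq\mathbb N$, whose bases and periods are forms with non-negative coefficients, are they equal for some valuation?*
2. *Given two regular languages, can the letters be given positive integer weights so that both languages have the same set of word weights?*

*Proof.* In both cases the sets are described by interval automata with labels $[f,f]$. In the second case, label the letter $a$ with $f=p_a+1$. ∎

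### 4.3 Application to opacity

**Theorem 3.** *FOE is decidable for rigid one-clock PTAs with arbitrarily many integer parameters. If there is a fully opaque valuation, one can be computed. Otherwise one can compute $N$ such that, under every valuation, some run with at most $N$ edges leaks.*

*The same holds for WOE on publicly rigid one-clock PTAs, with weakly opaque valuations and private runs.*

*Proof.* On each cell of Proposition 1, apply Theorem 2 to $H_{priv}\subseteq H_{pub}$, together with the converse inclusion in the case of FOE. Suppose that no cell contains a solution. Then each cell $C$ has an unsatisfiable formula $\Phi_{N_C}$. By Proposition 1(2), under every $v\in C$ some run with at most $\kappa N_C$ edges leaks. In the case of WOE this run is private. Take the maximum over the cells. ∎

**Corollary 2.** *For punctual one-clock PTAs, FOE and WOE are decidable over non-negative rational valuations and over non-negative real valuations. Such a PTA has a real opaque valuation iff it has a rational one.*

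Theorem 3 comes with no complexity upper bound. It inherits a lower bound from EPAD.

**Proposition 2.** *The existence of a fully (or weakly) opaque integer valuation is NEXPTIME-hard for punctual one-clock PTAs with coefficients in binary.*

## 5 Undecidability with one elastic edge

One elastic edge destroys compactness. Take a hub PTA with an edge $\ell_h\to\ell_f$ guarded by $x\le p$, and the secret branch $\langle1\rangle$. The valuation $p=N$ hides all runs with at most $N$ edges, but no valuation is opaque. Such an edge also destroys decidability.

**Theorem 4.** *FOE and WOE are undecidable for one-clock PTAs with integer parameters that are obtained from a punctual PTA by adding one elastic edge. This edge can be taken to enter $\ell_f$ and to be unreachable from every cycle.*

*Sketch of proof.* The shared durations are arranged to contain every natural number except one, $w$, with the elastic edge supplying those below $w$. Opacity then forces the secret branches to miss $w$, which expresses non-membership in numerical semigroups. Together with divisibility, this identifies the largest integer outside $\langle s,s+1\rangle$, and hence defines $s(s+1)$. ∎

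## 6 Opacity under all valuations

A designer who does not control the parameters needs opacity for all of their values. For full opacity, this asks whether the private and public *parametric execution times* of [AAL24] are equal.

**Theorem 5.** *For one-clock PTAs with integer parameters, FOU and WOU are decidable if the PTA is rigid. They are undecidable for PTAs obtained from a punctual PTA by adding one elastic edge.*

*Sketch of proof.* For decidability, we compare the two sets of durations as sets of forms. Either a large generic valuation exposes a difference, or all counterexamples lie in finitely many sets of smaller dimension, and we recurse. For undecidability, one shared window lets us express non-divisibility by many different moduli. ∎

## 7 Conclusion and perspectives

Table 1 summarizes the results. For one-clock PTAs with integer parameters, unknown delays alone leave full ET-opacity emptiness decidable, however many there are. One window of unknown width makes it undecidable.

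| One-clock PTAs | Parameters | Problems | Status |
|---|---|---|---|
| rigid | integer | FOE | decidable (Th. 3) |
| publicly rigid | integer | WOE | decidable (Th. 3) |
| punctual | rational or real | FOE, WOE | decidable (Cor. 2) |
| rigid | integer | FOU, WOU | decidable (Th. 5) |
| one elastic edge | integer | FOE, WOE, FOU, WOU | undecidable (Th. 4, 5) |

*Table 1: Results for arbitrarily many parameters.*

The complexity of FOE for rigid PTAs remains open. An explicit bound on $N$ in Theorem 2 would give an upper bound. Our procedure returns one opaque valuation, and we do not know whether the set of all of them is EPAD-definable. It would also be natural to extend rigidity to PTAs with additional non-parametric clocks.

## References

- [AAL24] É. André, J. Arcile, E. Lefaucheux. Execution-time opacity problems in one-clock parametric timed automata. FSTTCS 2024. arXiv:2410.01659.
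- [AD94] R. Alur, D. Dill. A theory of timed automata. *Theoret. Comput. Sci.* 126, 1994.
- [AHV93] R. Alur, T. Henzinger, M. Vardi. Parametric real-time reasoning. STOC 1993.
- [ALLMS23] É. André, E. Lefaucheux, D. Lime, D. Marinho, J. Sun. Configuring timing parameters to ensure execution-time opacity in timed automata. arXiv:2310.20392.
- [ALM20] É. André, D. Lime, N. Markey. Language preservation problems in parametric timed automata. *Log. Methods Comput. Sci.* 16, 2020.
- [ALM23] É. André, E. Lefaucheux, D. Marinho. Expiring opacity problems in parametric timed automata. ICECCS 2023.
- [ALMS22] É. André, D. Lime, D. Marinho, J. Sun. Guaranteeing timed opacity using parametric timed model checking. *ACM TOSEM* 31, 2022.
- [BCP26] I. Barros, M. Cadilhac, G. A. Pérez. NEXP-completeness of existential Presburger arithmetic with divisibility. arXiv:2606.14167.
- [Bel80] A. P. Bel'tyukov. Decidability of the universal theory of natural numbers with addition and divisibility. *J. Soviet Math.* 14, 1980.
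- [Cas09] F. Cassez. The dark side of timed opacity. ISA 2009.
- [DHMP24] R. Défossez, C. Haase, A. Mansutti, G. A. Pérez. Integer programming with GCD constraints. SODA 2024. arXiv:2308.13609.
- [DL26] S. Dépernet, E. Lefaucheux. Execution-time opacity in (controllable) timed automata is hard. arXiv:2610.15478.
- [DW03] L. van den Dries, A. J. Wilkie. The laws of integer divisibility, and solution sets of linear divisibility conditions. *J. Symbolic Logic* 68, 2003.
- [GS64] S. Ginsburg, E. Spanier. Bounded ALGOL-like languages. *Trans. AMS* 113, 1964.
- [GS66] S. Ginsburg, E. Spanier. Semigroups, Presburger formulas, and languages. *Pacific J. Math.* 16, 1966.
- [Lef23] E. Lefaucheux. When are two parametric semi-linear sets equal? Technical report, HAL.
- [Lip78] L. Lipshitz. The Diophantine problem for addition and divisibility. *Trans. AMS* 235, 1978.
- [LOW15] A. Lechner, J. Ouaknine, J. Worrell. On the complexity of linear arithmetic with divisibility. LICS 2015.
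- [Mat70] Yu. Matiyasevich. Enumerable sets are Diophantine. *Soviet Math. Dokl.* 11, 1970.
- [Par66] R. Parikh. On context-free languages. *J. ACM* 13, 1966.
- [Rob49] J. Robinson. Definability and decision problems in arithmetic. *J. Symbolic Logic* 14, 1949.
- [TW26] H. Tan, X. Wang. Discrete-time reachability in parametric timed automata is undecidable with two clocks and two parameters. arXiv:2612.39773.

## A Proofs of the results

### A.1 Proof of Proposition 1

**Cells and regions.** Delete the edges leaving $\ell_f$, and pair each location with a bit recording whether $\ell_{priv}$ has been visited. Let $\Delta\in\mathbb N$ bound the constants $e'-e$ that witness the rigidity of edges. Put
$$\Theta=\{e+j \;:\; e\text{ is }0\text{ or a form of }\mathcal A,\ 0\le j\le\Delta\}.$$
The cells are the non-empty sets of valuations that order $\Theta$ in a given way, ties included.

Fix a cell $C$. For $v\in C$, the non-negative values of $\Theta$ cut $\mathbb R_{\ge0}$ into *regions*: points $\{\theta\}$, open intervals $(\theta,\theta')$ and one ray $(\theta,\infty)$. The same forms describe the regions for all $v\in C$.

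**Segments.** A *segment* starts in a state $(\ell,0)$ and ends with its first closing edge. Its duration is the value of $x$ when that edge fires. Runs are exactly the concatenations of segments leading from $\ell_0$ to $\ell_f$.

Let $v,v'\in C$, and let $d,d'$ lie in corresponding regions. Some increasing bijection of $\mathbb R_{\ge0}$ maps $d$ to $d'$ and each non-negative $\theta(v)$ to $\theta(v')$. It preserves every constraint of $\mathcal A$. Applied to the firing dates, it turns a segment of duration $d$ under $v$ into a segment of duration $d'$ under $v'$ with the same edges.

Build an automaton on the locations. Put a transition from $\ell$ to $\ell'$ labeled by a region whenever some segment from $\ell$ to $\ell'$ has its duration in that region. This is decided by TA reachability at one valuation of $C$. For each transition, fix one edge sequence that realizes it, and let $\kappa$ bound the lengths of these sequences over all cells.

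Accept at $\ell_f$ with the bit corresponding to $\sigma$, and remove the transitions that lie on no accepting path. Then $D_\sigma(v)$ is the union, over the accepting paths, of the sums of their labels.

**Rigid edges.** Consider a transition whose chosen sequence ends with a rigid edge and whose label is a bounded open interval $(\theta,\theta')$.

- If the window has no upper bound, the last edge can be postponed at will. Replace the label by $(\theta,\infty)$.
- Otherwise the label lies in some $[e,e+\Delta]$, all of whose integer points are values of $\Theta$. It therefore equals $(e+j,e+j+1)$ throughout $C$ for some $j$, and we write it in this way.

**Doubling.** A sum of labels is an integer point if all of them are points. Otherwise it is the open interval between the sum of the left ends and the sum of the right ends. Add a bit recording whether an open label has been met, and relabel as follows:

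- a point $\theta$ becomes $[2\theta,2\theta]$;
- the first open label $(\theta,\theta')$ becomes $[2\theta+1,2\theta'-1]$;
- each later open label $(\theta,\theta')$ becomes $[2\theta,2\theta']$.

A path now contributes exactly the integers $n$ such that $n/2$ lies in the sum of its original labels. Each $D_\sigma(v)$ is a union of integer points and intervals $(k,k+1)$, so inclusions can be checked on half-integers. This proves items 1 and 2. Item 3 follows from the treatment of rigid edges. ∎

### A.2 Proof of Theorem 1

**Levels.** Let $G$ be a finitely generated subgroup of ${}^*\mathbb Z$ containing $1$. For non-zero $y\in G$, consider the subgroup
$$\{z\in G:|z|\le n|y|\text{ for some }n\in\mathbb N\}.$$
These subgroups are convex, are totally ordered by inclusion, and have torsion-free quotients. Distinct ones therefore have distinct ranks, and they form a finite chain
$$\mathbb Z=G_0\subsetneq G_1\subsetneq\dots\subsetneq G_s=G$$
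in which each group is a direct summand of the later ones.

The *level* of $y$ is the least $i$ with $y\in G_i$. We write $y>G_i$ if $y$ is positive and has level greater than $i$. By convexity, $y'\ge y>G_i$ implies $y'>G_i$.

**Local solutions.** Fix a finite set $D$ of positive elements of $G$. For $a\in D$, let $M(a)$ be the subgroup of the $y\in G$ that are divisible by $a$ in ${}^*\mathbb Z$. It is finitely generated.

For a standard prime $q$, let $\nu_q$ be the $q$-adic valuation, and let $\mathbb Z_{(q)}$ be the ring of rationals with $\nu_q\ge0$. A *$q$-solution* is a homomorphism $\varphi:G\to\mathbb Z_{(q)}$ such that $\varphi(1)=1$ and
$$\varphi(a)\ne0,\qquad \nu_q(\varphi(y))\ge\nu_q(\varphi(a))\qquad\text{for all }a\in D,\ y\in M(a).$$
The condition for $a$ holds automatically when $\varphi(a)$ is a unit.

A homomorphism $G_i\to\mathbb Z$ is *admissible* if it extends to a $q$-solution for every $q$. In particular, an admissible $h:G\to\mathbb Z$ satisfies
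$$h(a)\mid h(y)\qquad\text{for all }a\in D,\ y\in M(a).\tag{1}$$

The identity of $G_0$ is admissible. To see this, take a basis of $G$ containing $1$ and finite generating sets of the $M(a)$. A first-order sentence states that the other basis elements can be given values that make each $a\in D$ a non-zero divisor of the generators of $M(a)$. This sentence holds in ${}^*\mathbb Z$, hence in $\mathbb Z$. The resulting homomorphism is a $q$-solution for all $q$.

**Lemma 2.** *There is a finite set $Y$ of positive elements of $G$ with the following property. Let $1\le i\le s$, and let $h:G_{i-1}\to\mathbb Z$ be admissible and non-zero at every element of $Y\cap G_{i-1}$. Let $U$ be a finite set of positive elements of level $i$, and let $F\ge1$. Then $h$ has an admissible extension $h':G_i\to\mathbb Z$ with $h'(u)\ge F$ for all $u\in U$.*

*Proof.* Put $V=G\otimes\mathbb Q$ and $V_i=G_i\otimes\mathbb Q$, and let $J(a)$ be the $\mathbb Q$-span of $M(a)$. Homomorphisms are extended linearly to these spaces.

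**Step 1: projections and the set $Y$.** Let $a\in D$ have level $i\ge1$. We have two facts.

- $J(a)\cap V_i=\mathbb Qa$. Indeed, if $y\in M(a)\cap G_i$, then $y/a$ is bounded by a standard integer, and so is standard.
- If $b\in D\cap J(a)$, then $M(b)\subseteq J(a)$. Indeed, $a\mid nb$ and $b\mid y$ imply $a\mid ny$.

We claim that there is a linear projection $\rho_a$ of $V$ onto $V_i$ such that $\rho_a(J(a))=\mathbb Qa$ and, for $b\in D$,
$$\rho_a(b)\neq0\ \text{ if } b\in J(a),\qquad \rho_a(b)\notin\mathbb Qa\ \text{ if } b\notin J(a).$$
Write $J(a)=\mathbb Qa\oplus J'$. By the first fact, we can write $V=V_i\oplus J'\oplus V'$. We must choose linear maps $J'\to\mathbb Qa$ and $V'\to V_i$. Decompose $b=b_1+b_2+b_3$ accordingly.

- If $b_3\ne0$, then $\rho_a(b)\in\mathbb Qa$ holds only on a proper affine subspace of the choices, because $\dim V_i\ge2$.
- If $b_3=0$ and $b_1\notin\mathbb Qa$, every choice works.
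- Otherwise $b\in J(a)$. Then $\rho_a(b)=0$ is impossible if $b_2=0$, and holds only on a proper affine subspace if $b_2\ne0$.

Finitely many proper affine subspaces can be avoided, which proves the claim.

Call $(a,w)$ a *pair* if $w=\rho_a(b)$ for some $b\in D\setminus J(a)$. There is at most one $r\in\mathbb Q$ with $w-ra\in V_{i-1}$, and then $w-ra\ne0$. When $r$ exists, put into $Y$ a positive element of $G_{i-1}$ proportional to $w-ra$. Doing this for all pairs at all levels defines $Y$, independently of $h$, $U$ and $F$.

**Step 2: good primes.** Now fix $i,h,U,F$. Let $D_i$ be the set of elements of $D$ of level $i$, and enlarge $U$ to contain $D_i$. No non-trivial $\mathbb N$-combination of $U$ lies in $G_{i-1}$. Gordan's theorem in $V_i/V_{i-1}$ gives a homomorphism $\lambda:G_i\to\mathbb Z$ that vanishes on $G_{i-1}$ and is positive on $U$.

Call a prime $q$ *good* if the following conditions hold, and *bad* otherwise.

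- (a) $q>|D|$.
- (b) $q\nmid h(b)$ for $b\in D\cap G_{i-1}$, and $q\nmid\lambda(a)$ for $a\in D_i$.
- (c) No $b\in D\setminus G_i$ lies in $G_i+qG$.
- (d) $\rho_a(G)\subseteq\mathbb Z_{(q)}G_i$ for $a\in D_i$.
- (e) $\rho_a(b)\in\mathbb Z_{(q)}^\times a$ and $\rho_a(M(b))\subseteq\mathbb Z_{(q)}a$, for $a\in D_i$ and $b\in D\cap J(a)$.

Only finitely many primes are bad. For (b), the values $h(b)$ are non-zero by admissibility. For (c), the group $G/G_i$ is free. For (d) and (e), use Step 1 and finite generation.

**Step 3: the extension.** For each bad $q$, choose a $q$-solution $\varphi_q$ extending $h$, and an exponent $k_q$ greater than all $\nu_q(\varphi_q(b))$ with $b\in D$. Put $m=\prod_{q\text{ bad}}q^{k_q}$.

An extension $h_0:G_i\to\mathbb Z$ of $h$ is given by its values on a basis of a complement of $G_{i-1}$ in $G_i$. Let $d$ be the size of this basis. By the Chinese remainder theorem, the extensions with $h_0\equiv\varphi_q\pmod{q^{k_q}}$ on $G_i$ for all bad $q$ form a coset of $m\mathbb Z^d$.

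For each pair $(a,w)$ with $a\in D_i$, put
$$\delta_{a,w}=\lambda(a)w-\lambda(w)a,\qquad\text{so that }\lambda(\delta_{a,w})=0.$$
If $\delta_{a,w}\in V_{i-1}$, it is a non-zero multiple of an element of $Y\cap G_{i-1}$, and so $h_0(\delta_{a,w})\ne0$. Otherwise the equation $h_0(\delta_{a,w})=0$ defines an affine hyperplane of choices. We can therefore fix $h_0$ in the coset with all $h_0(\delta_{a,w})\ne0$.

Set $h'=h_0+tm\lambda$, where $t\in\mathbb N$ is chosen as follows. Call a good prime $q$ *exceptional* if $\nu_q(h_0(\delta_{a,w}))>0$ for one of these pairs. There are finitely many exceptional primes. For each of them and each $a\in D_i$, exactly one residue of $t$ modulo $q$ gives $q\mid h'(a)$, because $q\nmid m\lambda(a)$. By (a) and the Chinese remainder theorem, there are arbitrarily large $t$ such that no exceptional prime divides any $h'(a)$ with $a\in D_i$. Take one large enough that $h'\ge F$ on $U$.

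**Step 4: admissibility.** Let $q$ be a prime. There are three cases.

*Case 1: $q$ is bad.* Extend $h'$ by $\varphi_q$ on a complement of $G_i$ in $G$. The result is congruent to $\varphi_q$ modulo $q^{k_q}$. By the choice of $k_q$, it is a $q$-solution.

*Case 2: $q$ is good and divides no $h'(a)$ with $a\in D_i$.* By (b), $h'(b)$ is a unit for every $b\in D\cap G_i$. Consider extensions $\varphi$ of $h'$, given by their values on a basis of a complement of $G_i$. For $b\in D\setminus G_i$, condition (c) says that $\varphi(b)\bmod q$ is a non-constant affine function of these values. Fewer than $q$ hyperplanes cannot cover an affine space over $\mathbb F_q$. Hence some extension makes every $\varphi(b)$ a unit.

*Case 3: $q$ is good and divides $h'(a)$ for some $a\in D_i$.* Then $q$ is not exceptional. Put $\varphi=h'\circ\rho_a$. This extends $h'$, and it takes values in $\mathbb Z_{(q)}$ by (d).

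For $b\in D\cap J(a)$, the required condition follows from (e) and $h'(a)\ne0$. For $b\in D\setminus J(a)$, let $w=\rho_a(b)$. Then
$$h_0(\delta_{a,w})=h'(\delta_{a,w})=\lambda(a)\varphi(b)-\lambda(w)h'(a).$$
All terms lie in $\mathbb Z_{(q)}$. The left side is a unit because $q$ is not exceptional, and $q$ divides $h'(a)$. Hence $\varphi(b)$ is a unit. ∎

*Proof of Theorem 1.* Write $X_+=\{a_1,\dots,a_n\}$, and write $k\cdot a$ for $\sum_jk_ja_j$. For each non-empty $T\subseteq\{1,\dots,n\}$, let $g_T$ be the gcd in ${}^*\mathbb Z$ of the $a_j$ with $j\in T$. Fix a Bézout identity $g_T=\sum_{j\in T}u_{T,j}a_j$ in ${}^*\mathbb Z$.

Let $G$ be generated by $X$ and all the products $u_{T,j}a_j$. Let $D$ be the set of all $g_T$, which contains $X_+$. Let $Y$ be given by Lemma 2.

**Construction.** We build an admissible $h$ level by level. We keep a finite list of *demands* $(u,F)$, each asking that $h(u)\ge F$ for a positive $u\in G$. The initial demands are $(|y|,1)$ for the non-zero $y\in X\cup Y$. The identity of $G_0$ meets those of level $0$.

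Suppose that $h$ is admissible on $G_i$ and meets all demands of level at most $i$. Consider each $T$ such that the highest level among the $a_j$ with $j\in T$ is $i$. The corresponding values $h(a_j)$ are known and positive. Let $\gamma_T$ be their gcd. Choose $F_T\ge1$ such that every multiple of $\gamma_T$ that is at least $F_T$ lies in $\langle h(a_j):j\in T\rangle$.

For each $c\in X$ and each $l'\in\{0,\dots,\gamma_T-1\}^n$, consider the set
$$\{k\in\mathbb N \;:\; c+(k-l')\cdot a>G_i\}.\tag{2}$$
For each of its minimal elements $k$, add the demand $(c+(k-l')\cdot a,\ F_T)$.

By Dickson's lemma, finitely many demands are added, and all have level greater than $i$. If $i<s$, Lemma 2 extends $h$ admissibly to $G_{i+1}$ so as to meet all demands of level $i+1$. We end with an admissible $h:G\to\mathbb Z$ that meets every demand. Item 1 follows from the initial demands.

**Verification of item 2.** Identify $B$ with a set of indices. Let $y=c+k\cdot a$ with $k\in\mathbb N^n$, and suppose that $y=\sum_{j\in B}n_ja_j$ with $n_j\ge0$ in ${}^*\mathbb Z$. Let $T$ be the set of $j\in B$ for which $n_j$ is non-standard. Define $l\in\mathbb N^n$ by $l_j=n_j$ for $j\in B\setminus T$, and $l_j=0$ otherwise.

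If $T$ is empty, then $h(y)=l\cdot h(a)$ and we are done. Otherwise, let $i$ be the highest level of an $a_j$ with $j\in T$, and put
$$z=y-l\cdot a=\sum_{j\in T}n_ja_j.$$
Then $z\in M(g_T)$. Also $z>G_i$, since $z$ exceeds every standard multiple of each $a_j$ with $j\in T$.

By (1), $h(z)$ is a multiple of $h(g_T)=\sum_{j\in T}h(u_{T,j}a_j)$. Again by (1), the $j$-th term of this sum is a multiple of $h(a_j)$. Hence $\gamma_T\mid h(z)$.

Let $l'$ be $l$ reduced coordinatewise modulo $\gamma_T$, and put $z'=y-l'\cdot a$. Then $h(z')=h(z)+(l-l')\cdot h(a)$ is a multiple of $\gamma_T$. Moreover $z'\ge z>G_i$, so $k$ belongs to the set (2) and dominates one of its minimal elements. Since all $h(a_j)$ are positive, the demand for that element gives $h(z')\ge F_T$.

Thus $h(z')\in\langle h(a_j):j\in T\rangle$. As $l'$ is supported in $B$, we conclude that $h(y)=l'\cdot h(a)+h(z')\in\langle h(B)\rangle$. ∎

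### A.3 Proof of Theorem 2

A solution of the inclusions satisfies every $\Phi_N$. Conversely, let $v_N$ satisfy $\Phi_N$ for each $N$. For a form $e$, let $e^*\in{}^*\mathbb Z$ be the class of the sequence $(e(v_N))_N$. By Lemma 1, write $H'_i=\bigcup_j(c_{ij}+\langle B_{ij}\rangle)$.

Let $X$ consist of $1$ and the values $e^*$, where $e$ ranges over:

- the parameters and the forms defining $C$;
- the lower ends $f$ and the finite widths $f'-f$ of the labels of the $H_i$;
- the elements of the $B_{ij}$ and the forms $-c_{ij}$.

Take $h$ from Theorem 1 and define $v(p)=h(p^*)$. Then $e(v)=h(e^*)$ for every form $e$. By item 1 of that theorem, $v$ is a valuation in $C$.

Let $\pi$ be an accepting path of $H_i$, and let $n\in\mathbb N$ with $n\le\mathrm{wd}_\pi(v)$. Each value $(f'-f)^*$ is either standard, and then fixed by $h$, or larger than every standard integer. Hence $n\le\mathrm{wd}_\pi(v_N)$ for almost all $N$. By $\Phi_N$, we get $\mathrm{lo}_\pi(v_N)+n\in H_i'(v_N)$ for almost all $N$.

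There are finitely many indices $j$, so one of them serves for almost all $N$. For that $j$,
$$y=\mathrm{lo}_\pi^*+n-c_{ij}^*\ \in\ {}^*\langle B_{ij}^*\rangle.$$
Zero elements of $B_{ij}^*$ can be dropped, and $y\in-c_{ij}^*+\langle X_+\rangle$. Item 2 of Theorem 1 gives $\mathrm{lo}_\pi(v)+n\in c_{ij}(v)+\langle B_{ij}(v)\rangle$. Thus $H_i(v)\subseteq H'_i(v)$.

It remains to prove decidability. For non-negative $b_1,\dots,b_r$,
$$y\in\langle b_1,\dots,b_r\rangle\iff\exists y_1,\dots,y_r\ge0:\ y=\sum_j y_j\ \wedge\ \bigwedge_j b_j\mid y_j .$$
So each $\Phi_N$ is a computable EPAD formula, and its satisfiability is decidable.

For a fixed $v$, all labels are constant. By Lemma 1, the inclusions at $v$ then form a Presburger sentence. We enumerate the valuations in $C$ and the numbers $N$ in parallel, until we find a solution or an unsatisfiable $\Phi_N$. By the equivalence just proved, exactly one of these two searches succeeds. ∎

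### A.4 Proof of Corollary 2

Let $\mathcal A$ be punctual. Obtain $\mathcal A^\circ$ by replacing the constant term $\gamma$ of every form with $\gamma(p_0+1)$, where $p_0$ is a new parameter. Then $\mathcal A^\circ$ is punctual. An integer valuation of $\mathcal A^\circ$ behaves as the rational valuation $p_i/(p_0+1)$ of $\mathcal A$, with time scaled by $p_0+1$. Every rational valuation arises in this way, so Theorem 3 settles the rational case.

Now let $v$ be a real fully opaque valuation of $\mathcal A$, and fix $N$. The bijection argument of Section A.1 also applies to real valuations. It shows that the feasibility of a sequence of edges depends only on how $0$ and the forms of $\mathcal A$ are ordered. By punctuality, the duration of a run is a form determined by its sequence of edges.

For each sequence of at most $N$ edges that carries a run under $v$, choose a run of the opposite kind with the same duration. The resulting equalities of forms, together with the order of the forms under $v$, make up a finite rational system of linear equations and inequalities. It has the non-negative real solution $v$, and hence a non-negative rational solution.

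So for every $N$, some integer valuation of $\mathcal A^\circ$ has no leaking run with at most $N$ edges. By Theorem 3, $\mathcal A^\circ$ has a fully opaque valuation, and so $\mathcal A$ has a rational one. For weak opacity, match only the private runs. ∎

### A.5 Proofs of Proposition 2 and Theorem 4

**A gadget for divisibility.** Let $\psi$ be a positive Boolean combination of inequalities $e\ge0$. It can be tested in zero time by a series-parallel graph of edges guarded by $x=0\wedge x\le e$.

Consider also divisibilities $u_i\mid u_i'$ for $1\le i<K$, where $K\ge2$ and the $u_i,u_i'$ are forms with non-negative coefficients. Take a new parameter $w$ and add the conjuncts $w\ge Ku_i'$ to $\psi$. This does not affect satisfiability.

Build a punctual hub PTA whose secret durations are $Q=\{w+1,\dots,w+K-1\}$. Its shared branches come after a test of $\psi$. They produce $R=\emptyset$ if $\psi$ fails, and otherwise
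$$R=\big(w+K+\langle1\rangle\big)\ \cup\ \bigcup_{1\le i<K}\big(w+i-Ku_i'+\langle Ku_i\rangle\big).$$
Comparing residues modulo $K$ gives three facts.

- $w\notin R$.
- $Q\subseteq R$ iff $\psi$ and all the divisibilities hold.
- If $Q\subseteq R$, then $R$ contains every integer greater than $w$.

*Proof of Proposition 2.* Given an EPAD sentence, write its variables as differences of natural numbers and push negations to the atoms. Replace $f\nmid g$ by
$$(f=0\wedge g\ne0)\ \vee\ (0<r<|f|\ \wedge\ f\mid g-r),$$
with $r$ fresh. Then replace each atom $f\mid g$ by $u=|f|\wedge u'=|g|$, with $u,u'$ fresh, and add $u\mid u'$ as an outer conjunct. All these atoms occur positively, so satisfiability is preserved.

The result has the shape required by the gadget, after adding $1\mid1$ if necessary. The gadget has an opaque valuation iff the sentence is true, and the reduction takes polynomial time. We conclude by [BCP26]. ∎

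**A normal form.** It is undecidable whether a system of the following shape has a solution over $\mathbb N$: a conjunction $\psi$ of linear inequalities, together with equations $y_j=s_j(s_j+1)$. We may assume that $\psi$ includes $W\ge2$, $\ W\le s_j\le2W-2$ and $y_j\ge1$, for one variable $W$.

Indeed, a polynomial equation reduces to linear equations and products $\zeta=\xi\eta$. Put $P(\xi)=(W+\xi)(W+\xi+1)$. Each product is equivalent to
$$2\zeta=P(\xi+\eta)-P(\xi)-P(\eta)+P(0),$$
and $W$ can be taken as large as needed.

For $s\ge2$ and $y\ge1$, Sylvester's formula gives
$$y=s(s+1)\iff s\mid y\ \wedge\ s+1\mid y\ \wedge\ y-2s-1\notin\langle s,s+1\rangle.\tag{3}$$
The two divisibilities say that $y=ts(s+1)$ for some $t\ge1$, and the last condition then holds exactly when $t=1$.

*Proof of Theorem 4.* Apply the gadget to $\psi$ and the divisibilities $s_j\mid y_j$ and $s_j+1\mid y_j$. Add the secret branches
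$$S_j=w-(y_j-2s_j-1)+\langle s_j,s_j+1\rangle,$$
whose bases are non-negative when $\psi$ holds. Finally, add one edge $\ell_h\to\ell_f$ guarded by $x\le w-1$. This is the only elastic edge, and no cycle leads to it.

The shared durations are now $[0,w-1]\cup R$. Opacity requires $Q\subseteq R$, that is, $\psi$ and the divisibilities. When these hold, the shared durations contain every natural number except $w$. The valuation is then opaque iff $w\notin S_j$ for all $j$, that is, iff $y_j-2s_j-1\notin\langle s_j,s_j+1\rangle$ for all $j$.

By (3), an opaque valuation exists iff the system has a solution. ∎

### A.6 Proof of Theorem 5

**Decidability.** By Proposition 1 and Lemma 1, it suffices to decide whether $S(v)\subseteq S'(v)$ throughout a cell, where $S$ and $S'$ are finite unions of sets $c+\langle B\rangle$. Decompose the cell into linear sets and substitute their parametrizations. We may then assume that the valuations $u$ range over all of $\mathbb N^m$. The forms are non-negative on $\mathbb N^m$, so their coefficients are non-negative. Drop the periods that are identically zero.

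We argue by induction on $m$. For $m=0$, the inclusion is a Presburger sentence.

Let $m\ge1$, and let $L\ge1$ be a common multiple of the constant periods of $S'$. Treating each residue class of $u$ modulo $L$ separately, we may assume that all coefficients of variables are multiples of $L$.

A component $c+\langle B\rangle$ of $S'$ that has a constant period is the union of the progressions $c+\sum_{b\in B}l_bb+\langle L\rangle$ with $0\le l_b<L$. So $S'$ is the union of finitely many progressions $c'+\langle L\rangle$ and of a part $S_1'$ all of whose periods are non-constant.

View forms as vectors in $\mathbb N^{m+1}$. Then $S$ and $S_1'$ define semi-linear sets of forms $\widehat S$ and $\widehat S_1'$. Put $E=\widehat S\setminus\widehat S'_1$.

For $y\in E$, let $Q_y$ be the set of $u$ such that $y(u)<c'(u)$ for every progression whose base $c'$ has the same constant term as $y$ modulo $L$. Thus $u\in Q_y$ iff $y(u)$ lies in none of the progressions. For each residue of the constant term modulo $L$, compute the finitely many minimal elements of $E$ with that residue. Every counterexample $u$ to the inclusion lies in $Q_y$ for some $y\in E$, and hence in $Q_y$ for one of these minimal elements.

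Decompose these finitely many sets $Q_y$ into linear sets with linearly independent periods. If all of them have fewer than $m$ periods, apply the induction hypothesis to each.

Otherwise some $Q_y$ contains all points $u=u_0+\sum_{j=1}^mt_jw_j$ with $t\in\mathbb N^m$, where the $w_j\in\mathbb N^m$ are linearly independent. We show that the inclusion fails. Let $t$ range over $\{T,\dots,2T\}^m$. Every coordinate of $u$ is at least $T$, so every period of $S_1'$ has value at least $T$, while $y(u)=O(T)$.

Consequently, $y(u)\in S_1'(u)$ implies $y(u)=y'(u)$ for some $y'$ in a finite subset of $\widehat S_1'$ that does not depend on $T$. Since $y'\ne y$, each such equation holds for at most $(T+1)^{m-1}$ of the $(T+1)^m$ choices of $t$. For large $T$, some choice therefore gives $y(u)\in S(u)\setminus S'(u)$.

**Undecidability.** Take a system in the normal form of Section A.5. Add a parameter $w$, and add the conjuncts $w\ge y_j$ to $\psi$. Build a hub PTA whose only secret duration is $w$. Its shared durations are:

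1. the point $w$, after a test of $\neg\psi$;
2. the sets $S_j$ of Section A.5;
3. for each $j$, each $\mu\in\{s_j,s_j+1\}$ and each $o\in\{1,\mu-W+1\}$, the set
$$w-y_j+o+\langle\mu\rangle+[0,W-2].$$

The branches of the third kind end in a common location instead of $\ell_f$. From there, a single edge guarded by $x\le W-2$ leads to $\ell_f$. This is the only elastic edge.

A valuation is not opaque iff $w$ is not a shared duration. By item 1, this requires $\psi$. Under $\psi$, all bases are non-negative and $W\le\mu\le2W-1$. The integer points of $[1,W-1]\cup[\mu-W+1,\mu-1]$ are then exactly $1,\dots,\mu-1$. So the sets in item 3 miss $w$ iff $s_j$ and $s_j+1$ divide $y_j$ for all $j$. The sets in item 2 miss $w$ iff $y_j-2s_j-1\notin\langle s_j,s_j+1\rangle$ for all $j$.

By (3), a non-opaque valuation exists iff the system has a solution. ∎
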